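# A Short Proof of the Regret Bound for Online User Clustering and Rate Scheduling in Cellular Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station can learn its multi-user transmission rates from binary feedback, and it learns faster if similar users share their data. Tariq et al. proposed an epoch-greedy scheduler of this kind and stated a regret bound of order $L^{2/3}T^{2/3}\log T$ for $L$ user clusters and $T$ slots. We give a short, self-contained proof of their bound, with the same dependence on every parameter and with explicit constants. One function, the profile of a user pair, determines both the channel-state classes and the user clusters, so a single uniform estimate justifies the whole initialization. The remainder of the proof counts slots. The printed statement needs three qualifications, concerning the noise, the similarity test and the selection of users. We show by example that the regret can be linear if any one of them is dropped.**

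***Index Terms*—Regret analysis, User clustering, Epoch-greedy algorithms, Rate scheduling, VC dimension**

## I. Introduction

In multi-user transmission, the rates that two users can sustain together depend on their channel states in a way that varies between deployments. Learning this dependence for every pair of users is wasteful when many users behave alike. Tariq et al. [1] therefore cluster the users first and then learn once for each pair of clusters. Their Theorem 1 states that, with probability at least $1-\xi KDL^2\delta$ for some $\xi<15$, the regret is

$$R(T)=\mathcal O\Big(L^{2/3}T^{2/3}\log(1/\delta)\,\big(D\log T+K+\sqrt V\big)\Big).\tag{1}$$

Here $K$ bounds the number of channel-state classes, $D$ is the number of rate directions, and $V$ is the VC dimension of the available classifiers. This paper makes two contributions.

**A short proof:** We prove (1), with $\xi=3$, for the scheduler outlined in [1], completed and corrected as in Section III. Three observations keep the argument short.

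1. A class can be named by the set of probe rates that it supports. The trees are then canonical, and their errors are bounded without induction over nodes.
2. The three-case separation hypothesis on clusters reduces to one inequality between profiles. One estimate of the profile recovers both the classes and the clusters.
3. Capacity exploration can be charged to the leaf and direction on which it is spent. No estimate of waiting times is needed.

**Necessary qualifications:** The statement in [1] is not true exactly as printed, and we prove it with three changes.

1. The expected reward must have a weak form of continuity at the boundary of the capacity region. Constant noise is enough. Without such a condition, no algorithm has sublinear regret.
2. The three similarity criteria of [1] can merge different clusters. We keep them and add a fourth.
3. The pair and direction of a slot may depend arbitrarily on the past, but not on the current channel state. Otherwise the initialization can be misled.

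Section V gives a counterexample for each.

### A. Related Work

The model, the stages of the scheduler and the first three similarity criteria come from [1]. That paper defers its full pseudocode and its proof to a technical report [2], which was not available to us. We therefore fix the open details ourselves and cannot offer a line-by-line comparison. The report may contain some of the qualifications above. We know of no other proof of (1).

The scheduler extends the algorithms of [3], [4], which do not cluster users and which build on the epoch-greedy method of Langford and Zhang [5]. Our epoch lengths and our bisection by majority vote follow our recollection of [3], [4]. As we recall them, those papers grow the tree node by node from randomly drawn rates. Our argument avoids that step.

The statistical tools are classical. Lemma 2 is a form of the known fast rate for empirical risk minimization under bounded noise, for which see Massart and Nédélec [6]. We prove it by the double-sample method of Vapnik and Chervonenkis [7]. Our fourth criterion compares two samples over a VC class, as in Kifer, Ben-David and Gehrke [8].

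**Notation:** Logarithms are natural. $\mathcal B_2(C)$ is the set of vectors in $\mathbb R_+^2$ of Euclidean norm at most $C$. For $X,X'\subseteq\mathcal B_2(C)$, $d(X,X')$ is the area of their symmetric difference divided by the area $\pi C^2/4$ of $\mathcal B_2(C)$. Suprema over classifiers are assumed measurable, as usual.

## II. System Model and Definitions

We restate the model of [1] and keep its numbering of the assumptions.

### A. Channel states, classes and capacity regions

There are $n\ge3$ users, and the vector of their channel states is i.i.d. across slots. Pairs of distinct users are ordered. The pair $(j,i)$ is $(i,j)$ with coordinates exchanged, so a slot given to one can be used for the other. The assumptions are read for both orders.

The state $q$ of a pair $A$ has law $f_A$. Its state space is partitioned into *classes* $\mathcal P_A^1,\dots,\mathcal P_A^{K_A}$, with $K_A\le K$. Class $k$ has a *capacity region* $\mathcal C_A^k\subseteq\mathcal B_2(C)$. This is a nonempty closed convex polytope, and it is down-closed: $0\le\mathbf r'\le\mathbf r\in\mathcal C_A^k$ implies $\mathbf r'\in\mathcal C_A^k$.

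**Assumption 1** (Class probabilities). *Every class has $f_A(\mathcal P_A^k)>\beta>0$.*

**Assumption 2** (Separation of classes). *If $k\ne k'$, then $d(\mathcal C_A^k,\mathcal C_A^{k'})\ge\lambda>0$.*

### B. User clusters

The users form $L$ unknown clusters $\mathcal U_1,\dots,\mathcal U_L$. The *cluster pair* $\mathcal A_{ab}$ consists of the pairs $(i,j)$ with $i\in\mathcal U_a$ and $j\in\mathcal U_b$. Its members share the same state law, classes, capacity regions and feedback law.

Different clusters must differ in the number of classes, in the classes themselves, or in the regions. We write these three cases as one implication, with constants $\gamma\in(0,1)$ and $\hat\lambda>0$.

**Assumption 3** (Separation of clusters). *Let $A\in\mathcal A_{ab}$ and $A'\in\mathcal A_{ac}$ with $b\ne c$. Suppose that a bijection $k\mapsto k'$ between their classes satisfies, for every $k$,*

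$$\max\big\{f_A(\mathcal P_{A'}^{k'}\mid\mathcal P_A^k),\ f_{A'}(\mathcal P_A^k\mid\mathcal P_{A'}^{k'})\big\}>\gamma .$$

*Then $d(\mathcal C_A^k,\mathcal C_{A'}^{k'})\ge\hat\lambda$ for some $k$.*

### C. Classifiers and noise

**Assumption 4** (Realizability). *A known family $\hat\Pi$ of binary functions of the state, called experts, has VC dimension $V$. For each pair, it contains the indicator of every union of classes.*

Transmitting at rate $\mathbf r$ in a state $q\in\mathcal P_A^k$ returns a bit $Y$. Given the pair, the state and the rate, this bit is independent of the past.

**Assumption 5** (Noise). *The probability that $Y\ne\mathbb 1\{\mathbf r\in\mathcal C_A^k\}$ is less than $1/8$. It depends only on the cluster pair, the class and the rate.*

### D. System evolution, reward and regret

In each slot a selector supplies a pair and one of $D$ fixed directions $\mathbf d\in\mathbb R_+^2$ with $\|\mathbf d\|_1=1$. The scheduler sees the state and chooses the rate. We call the selector *blind* if its choice depends only on earlier slots and on private randomness.

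The rates along $\mathbf d$ are $h\mathbf d$ with $0\le h\le C/\|\mathbf d\|_2$, so $h\le H:=\sqrt2\,C$. Such a rate earns $hY$, and any other rate earns nothing. For a given pair, class and direction, let $g(h)=h\,\mathbb E[Y]$, and let $h^*$ be the largest $h$ for which $h\mathbf d$ lies in the capacity region.

**Assumption 6** (Optimal rate). *The function $g$ is maximized at $h^*$.*

The regret of a slot is $g(h^*)$ minus the expected reward of the chosen rate, the expectation being over the feedback. It is at most $H$. Its sum over the first $T$ slots is $R(T)$.

Finally, let $\Lambda\in[0,\infty]$ be the least constant such that, for all pairs, classes, directions and integers $u\ge0$,

$$g(h^*)-g(h)\le\frac{\Lambda H}{\sqrt{u+1}}\qquad\text{whenever } 0\le h^*-h\le2^{-u}H.\tag{2}$$

If the noise is constant or nondecreasing in $h$ on $[0,h^*]$, then $g(h^*)-g(h)\le h^*-h$, so $\Lambda\le1$. If the noise is Hölder continuous there, then $\Lambda<\infty$.

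## III. Joint Clustering and Rate Scheduling Algorithm

### A. Algorithm overview

As in [1], the algorithm trains binary classifiers at fixed rates, assembles them into a tree for each pair, and clusters the users. It then runs epochs of class exploration, capacity exploration and exploitation. It does not need to know $L$, $K$, $T$ or $\Lambda$.

Fix $\delta\in(0,1/3)$ and set

$$\epsilon=\frac{\beta(1-\gamma)}{16},\qquad N=\Big\lceil\frac{3}{\min(\lambda,\hat\lambda)}\Big\rceil,\qquad v_u=\Big\lceil13\log\frac{2u^2}{\delta}\Big\rceil .$$

The *probes* are the points of the grid $(C/N)\mathbb Z^2$ in $\mathcal B_2(C)$, listed in a fixed order. Let $J$ be their number. Choose an integer $m\ge V/\epsilon^2$ with

$$4n^2J\sum_{s\ge m}(2s+1)^Ve^{-\sqrt{Vs}/(12J)}+8n^4(m+1)^{V+1}e^{-m\epsilon^2/32}\le\delta.\tag{3}$$

This is possible because the left side tends to zero as $m\to\infty$. To *train* on samples $(q,Y)$ means to choose an expert that makes the fewest errors on them.

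### B. Initializing the classifiers

For each pair $A$, collect in a fixed order $m$ samples at each probe and $m$ further *stored states*. Let $T_0$ be the number of slots until this is done for all pairs. Round-robin selection gives $T_0=n(n-1)(J+1)m$, which does not depend on $T$.

Train an expert $\pi_{A,\mathbf r}$ for each probe $\mathbf r$, and put

$$\hat\sigma_A(q)=\{\mathbf r:\pi_{A,\mathbf r}(q)=1\}.$$

The *leaves* of $A$ are the values that $\hat\sigma_A$ takes on at least $\beta m/2$ stored states. If there are none, use one arbitrary leaf.

Form a binary tree by splitting the leaves recursively, each time at the first probe that belongs to some but not all of them. At a node with probe $\mathbf r$, a state is routed toward the leaves containing $\mathbf r$ exactly when the classifier for $\mathbf r$ returns 1.

### C. User clustering

For a set $S$ of probes and an expert $\pi$, let $\hat F_A(S,\pi)$ be the fraction of the stored states of $A$ with $\hat\sigma_A(q)=S$ and $\pi(q)=1$. Two pairs $A,A'$ *match* if all of the following hold.

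1. Their trees have equally many leaves.
2. Among the stored states that either pair routes to a given leaf, the other pair's tree sends at least a fraction $(3+\gamma)/4$ to the corresponding leaf.
3. Corresponding nodes have the same probe.
4. $\|\hat F_A-\hat F_{A'}\|_\infty\le4\epsilon$, the supremum being over $S$ and $\pi$.

Criterion 4 is our addition. Users $i$ and $j$ are *similar* if $(i',i)$ matches $(i',j)$ for every third user $i'$. Clusters are built greedily, and a user joins a cluster if it is similar to all current members.

Each estimated cluster pair adopts the tree of one of its members. For every probe in that tree, it pools its members' samples and retrains.

### D. Epochs

Each estimated cluster pair runs its own epochs, in the slots given to its members. Suppose that its tree has $K'$ leaves. A *cell* is a leaf together with a direction $\mathbf d$. Each cell keeps an interval, initially $[0,C/\|\mathbf d\|_2]$, and the number $u$ of times this interval has been halved.

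Epoch $l=1,2,\dots$ begins with *class exploration*. For each distinct probe in the tree, transmit once at that probe, add the sample to its pool, and retrain.

Then come $\lceil\sqrt l\,\rceil$ *service slots*. In each, route the state to a leaf and use the cell of that leaf and the current direction.

- *Capacity exploration.* If $u<\lfloor l/K'\rfloor$, transmit at the midpoint of the interval and record the feedback as a vote. Once this midpoint has $v_{u+1}$ votes, keep the upper half if most votes are 1, and the lower half otherwise.
- *Exploitation.* Otherwise, transmit at the lower endpoint of the interval.

These two stages are interleaved because the scheduler controls neither the leaf nor the direction. Votes carry over between epochs.

### E. Theoretical result

**Theorem 1.** *Under Assumptions 1–6 and any blind selector, with probability at least $1-3KDL^2\delta$, for all $T\ge1$,*

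$$\frac{R(T)}H\le\min(T,T_0)+\frac32\log\frac1\delta+2L^{2/3}T^{2/3}\Big(Dv_T+K+3\sqrt V+2\Lambda\sqrt K\Big).\tag{4}$$

*In particular, (1) holds whenever $\Lambda$ and $T_0$ are finite.*

The last sentence follows from $v_T=\mathcal O(\log T\log(1/\delta))$ for $T\ge2$. Once $T\ge T_0^{3/2}$, the constant in (1) is an absolute multiple of $C(1+\Lambda)$. The number of users and the separation parameters enter only through the one-time cost $T_0$.

## IV. Proof of the Regret Bound

We use three textbook facts.

- *Sauer's lemma* [9, Ch. 13]. A family of VC dimension $V$ labels $s$ points in at most $(s+1)^V$ ways.
- *The VC inequality* [9, Thm. 12.5]. Suppose that a family of sets cuts out at most $M$ subsets of any $m$ points. With probability at least $1-8Me^{-m\epsilon^2/32}$, the frequency of every set in an i.i.d. sample of size $m$ is within $\epsilon$ of its probability.
- *Ville's inequality* [10]. A nonnegative supermartingale started at 1 ever exceeds $1/\eta$ with probability at most $\eta$.

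### A. Signatures and profiles

The *signature* of a class is the set of probes in its capacity region. Let $\sigma_A(q)$ be the signature of the class containing $q$. The *profile* of $A$ is

$$F_A(S,\pi)=f_A\{q:\sigma_A(q)=S,\ \pi(q)=1\}.$$

**Lemma 1.** *Distinct classes of a pair have distinct signatures. If $A\in\mathcal A_{ab}$ and $A'\in\mathcal A_{ac}$ with $b\ne c$, then $\|F_A-F_{A'}\|_\infty\ge16\epsilon$.*

*Proof.* Let two capacity regions $X,X'$ contain the same probes, and divide $[0,C]^2$ into its $N^2$ grid squares. By down-closedness, a square that meets the symmetric difference has its lower-left corner in both regions and its upper-right corner in neither. Each of the $2N-1$ diagonals of slope one contains at most one such square. Hence

$$d(X,X')<\frac{8}{\pi N}<\min(\lambda,\hat\lambda).\tag{5}$$

With Assumption 2, this proves the first claim.

Suppose now that $\|F_A-F_{A'}\|_\infty<16\epsilon=\beta(1-\gamma)$. Take a class $k$ of $A$, with signature $S$ and indicator $\pi\in\hat\Pi$. Then $F_A(S,\pi)>\beta$, so $F_{A'}(S,\pi)>0$, and $A'$ has a class $k'$ with signature $S$. By symmetry and the first claim, $k\mapsto k'$ is a bijection.

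Let $p=f_A(\mathcal P_A^k)$ and $p'=f_{A'}(\mathcal P_{A'}^{k'})$. If $p\ge p'$, then, since $p'>\beta$,

$$f_{A'}(\mathcal P_A^k\cap\mathcal P_{A'}^{k'})=F_{A'}(S,\pi)>p-\beta(1-\gamma)>\gamma p'.$$

If $p<p'$, the same holds with the two pairs exchanged. Assumption 3 therefore gives a $k$ with $d(\mathcal C_A^k,\mathcal C_{A'}^{k'})\ge\hat\lambda$. These regions contain the same probes, which contradicts (5). ∎

### B. Two probability estimates

**Lemma 2.** *Let $\pi^*\in\hat\Pi$ and suppose that $\mathbb P(Y\ne\pi^*(q)\mid q)\le1/8$. For $\theta>0$, with probability at least $1-2(2s+1)^Ve^{-s\theta/12}$, every expert $\pi$ trained on $s$ i.i.d. samples has $\mathbb P(\pi\ne\pi^*)\le\theta$.*

*Proof.* We may assume $s\theta\ge8$, since the claim is otherwise empty. Let $Z_\pi$ be the number of training errors of $\pi$ minus that of $\pi^*$. A trained expert has $Z_\pi\le0$.

Couple each training state with an independent copy. By Chebyshev's inequality, an expert with $\mathbb P(\pi\ne\pi^*)>\theta$ disagrees with $\pi^*$ on at least $s\theta/2$ copies with probability at least $1/2$. So the failure probability is at most twice the probability that some $\pi$ has $Z_\pi\le0$ and disagrees with $\pi^*$ somewhere in at least $s\theta/2$ couples.

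Condition on the unordered couples. A fair coin then decides, independently in each couple, which state is used for training. Fix one of the at most $(2s+1)^V$ labelings by experts, with disagreements in at least $s\theta/2$ couples.

The expectation $\mathbb E[2^{-Z_\pi}]$ factors over the couples. A training state contributes 1 if the two experts agree on it, and at most $\frac78\cdot\frac12+\frac18\cdot2=\frac{11}{16}$ otherwise. A couple containing a disagreement thus contributes at most $\frac{27}{32}<e^{-1/6}$. Markov's inequality gives $\mathbb P(Z_\pi\le0)\le e^{-s\theta/12}$, and a union bound over the labelings finishes the proof. ∎

**Lemma 3.** *Let events $B_t$ be adapted to a filtration $(\mathcal G_t)$, and let $p_t=\mathbb P(B_t\mid\mathcal G_{t-1})$. With probability at least $1-\eta$, for all $T$,*

$$\sum_{t\le T}\mathbb 1_{B_t}\le\frac32\Big(\sum_{t\le T}p_t+\log\frac1\eta\Big).$$

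*Proof.* Since $1+p\le e^p$, the product $\prod_{t\le T}2^{\mathbb 1_{B_t}}e^{-p_t}$ is a supermartingale. Apply Ville's inequality and $1/\log2<3/2$. ∎

### C. Proof of Theorem 1

*1) One good event:* The selector is blind, so the use of an initialization or class-exploration slot is fixed before its state is drawn. We may therefore generate these data in advance as independent i.i.d. streams, with one class-exploration stream for each true cluster pair and probe.

Consider the following sequences, of which there are at most $2n^2J$. For each pair and probe, take its $m$ initial samples. For each true cluster pair and probe, take its members' initial samples followed by its class-exploration stream.

Each sequence is i.i.d., and its noiseless label $\mathbb 1\{\mathbf r\in\sigma_A(q)\}$ is an expert by Assumption 4. By Assumption 5 and Lemma 2, the first term of (3) bounds the probability that the following fails.

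> **(G1)** Every expert trained on the first $s\ge m$ terms of one of these sequences differs from the noiseless label with probability at most $\sqrt{V/s}\,/J$.

Next, condition on the initial training samples. The sets $\{\hat\sigma_A=S,\ \pi=1\}$ and $\{\hat\sigma_A\ne\hat\sigma_{A'}\}$, as $S$, $\pi$ and $A'$ vary, then form a fixed family for each $A$. On any $m$ points, $\hat\sigma_A$ takes at most $m$ values, so this family cuts out at most $m(m+1)^V+1+n^2\le n^2(m+1)^{V+1}$ subsets. By the VC inequality, the second term of (3) bounds the probability that the following fails.

> **(G2)** For every pair $A$, the frequency of each such set among the stored states of $A$ is within $\epsilon$ of its $f_A$-probability.

Both statements hold with probability at least $1-\delta$. From now on, fix streams for which they hold. The service slots use fresh randomness and are unaffected by this conditioning.

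*2) The initialization is correct:* Summing (G1) over the probes gives $f_A(\hat\sigma_A\ne\sigma_A)\le\sqrt{V/m}\le\epsilon$. With (G2), this yields

$$\|\hat F_A-F_A\|_\infty\le2\epsilon\qquad\text{for every pair }A.\tag{6}$$

In (6), take for $\pi$ the indicator of the union of all classes of $A$. Every true signature has frequency above $\beta-2\epsilon\ge7\beta/8$, and every other set of probes has frequency at most $2\epsilon\le\beta/8$. The leaves are therefore exactly the signatures, one for each class.

Let $A$ and $A'$ lie in the same true cluster pair. They have the same leaves, and hence the same tree shape and probes, so Criteria 1 and 3 hold. Criterion 4 follows from (6). For Criterion 2, each leaf receives at least a fraction $7\beta/8$ of its own pair's stored states. Also $f_A(\hat\sigma_A\ne\hat\sigma_{A'})\le2\epsilon$, so by (G2) the two trees disagree on at most a fraction $3\epsilon$ of either pair's stored states. The criterion follows because $3\epsilon/(7\beta/8)<(1-\gamma)/4$.

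If instead $i$ and $j$ lie in different clusters, take any third user $i'$. By Lemma 1 and (6), the empirical profiles of $(i',i)$ and $(i',j)$ are at distance at least $12\epsilon$, so Criterion 4 fails.

Thus two users are similar exactly when they share a cluster, and the greedy procedure returns the true clusters. The pooled data are then initial segments of the sequences in (G1).

Call a state *misrouted* if it does not reach the leaf of its class. This requires an error by one of the at most $J$ classifiers in the tree. In the service slots of epoch $l$, each of them has at least $m+l$ samples. Hence, given the past and the selector's choice,

$$\mathbb P(\text{the state is misrouted})\le\sqrt{V/(m+l)}\le\epsilon.\tag{7}$$

*3) Every halving is correct:* Call a vote *wrong* if it differs from $\mathbb 1\{\text{midpoint}\le h^*\}$, where $h^*$ belongs to the class and direction of the cell. By (7), each leaf is reached with probability at least $\beta-\epsilon\ge15\epsilon$. Given the leaf, the state is therefore misrouted with probability at most $1/15$. A vote is then wrong with probability at most $\frac1{15}+\frac18<\frac14$.

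Fix a cell and an integer $u\ge1$. Apply Lemma 3, with $\eta=\delta/(2u^2)$, to the wrong votes for the $u$-th halving of this cell. Here $\mathcal G_{t-1}$ contains all earlier slots together with the pair, direction and leaf of slot $t$, so it determines whether slot $t$ casts such a vote. The number of wrong votes is at most

$$\frac32\Big(\frac{v_u}4+\frac{v_u}{13}\Big)<\frac{v_u}2 .$$

There are at most $KDL^2$ cells, and $\sum_u\delta/(2u^2)<\delta$. Outside an event of probability $KDL^2\delta$, every majority is therefore correct, and every cell's interval always contains its $h^*$.

*4) Counting slots:* Suppose that by time $T$ a cluster pair $\mathcal A$ has received $T_{\mathcal A}$ slots and begun $E_{\mathcal A}\ge1$ epochs. Then

$$T_{\mathcal A}\ge1+\sum_{l<E_{\mathcal A}}\sqrt l\ \ge\sum_{l\le E_{\mathcal A}}\sqrt{l/2}\ \ge\frac{\sqrt2}3E_{\mathcal A}^{3/2},$$

so $E_{\mathcal A}\le2T_{\mathcal A}^{2/3}$. There are at most $L^2$ cluster pairs, and Hölder's inequality gives

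$$E:=\sum_{\mathcal A}E_{\mathcal A}\le2L^{2/3}T^{2/3}.\tag{8}$$

Measured in units of $H$, the regret has five parts.

- *Initialization* costs at most $\min(T,T_0)$.
- *Class exploration* costs at most $KE$.
- *Capacity exploration* costs at most $Dv_TE$. Indeed, each of the $K'D$ cells of $\mathcal A$ starts at most $E_{\mathcal A}/K'\le T$ halvings, and each halving uses at most $v_T$ slots.
- *Misrouted service slots* cost at most $3\sqrt V E+\frac32\log(1/\delta)$, outside an event of probability $\delta$. This is Lemma 3, since the bounds (7) sum to at most $2\sqrt V$ in each epoch.
- *Correctly routed exploitation slots* cost at most $2\Lambda\sqrt K E$. Epoch $l$ has at most $2\sqrt l$ of them. In each, $0\le h^*-h\le2^{-u}H$ with $u+1>l/K$, so (2) bounds its cost by $\Lambda\sqrt{K/l}$.

Adding the five parts and using (8) gives (4). The total failure probability is at most $(2+KDL^2)\delta\le3KDL^2\delta$. ∎

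## V. Necessity of the Qualifications

These examples are not used in the proof. Each has $C=1$, the single direction $(1,0)$, a finite state space, and all binary functions as experts. The regions are triangles $\Delta_\theta=\{\mathbf r\in\mathbb R^2_+:r_1+r_2\le\theta\}$. Assumptions 1–6 hold in each.

### A. Noise at the boundary

Take one cluster, one state and the region $\Delta_\theta$, with $\theta\in[1/2,1]$. Let the noise be 0 on the segment $r_1+r_2=\theta$ and $1/10$ elsewhere. The choice $h=\theta$ earns $\theta$, while every other choice earns at most $0.9\,\theta$ in expectation.

Once all private randomness is fixed, an algorithm can use only countably many rates, because there are countably many finite feedback histories. For uniformly random $\theta$, it therefore almost surely never plays $\theta$. By Fubini's theorem, every algorithm has a value of $\theta$ for which $R(T)\ge T/20$ almost surely. So Assumptions 1–6 alone do not imply (1) for any algorithm.

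### B. The similarity test

Take two clusters of two users each, one state, no noise and uniformly random selection. Give the region $\Delta_1$ to pairs within a cluster and $\Delta_{1/2}$ to pairs across clusters. Every tree is a single leaf, so Criteria 1–3 alone merge all four users.

After initialization, the rate then does not depend on the selected pair. Any rate loses at least $1/2$ in one of the two regions, and each region occurs with probability at least $1/3$. The regret grows linearly almost surely.

### C. Channel-dependent selection

Take one cluster of three users whose states are independent fair bits, and no noise. A pair has region $\Delta_1$ if its two bits agree and $\Delta_{1/2}$ otherwise. Some two of the three bits always agree. During initialization, let the selector choose uniformly among such pairs.

The collected data then have the same law as under blind selection in a one-class system where all users share a fair bit. By steps 1 and 2 of the proof, with probability at least $1-\delta$ the result is one cluster with a one-leaf tree.

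Let the selection be uniform afterwards. The same rate now serves two equally likely regions, and the regret is again linear.

## VI. Conclusion

The regret bound of [1] follows from one separation inequality, standard sampling estimates and a count of slots. Signatures name the channel-state classes, and profiles distinguish the user clusters, so the same estimate recovers both. The proof gives the full order of the bound in $L$, $T$, $D$, $K$, $V$ and $\delta$, under three qualifications, none of which can simply be omitted.

## References

[1] I. Tariq, K. Patel, T. Novlan, S. Akoum, M. Majmundar, G. de Veciana, and S. Shakkottai, "Bandit learning-based online user clustering and selection for cellular networks," in *Proc. WiOpt*, IFIP, 2022.

[2] I. Tariq, K. Patel, T. Novlan, S. Akoum, M. Majmundar, G. de Veciana, and S. Shakkottai, "Bandit learning-based online user clustering and selection for cellular networks," Technical Report, UT Austin, May 2022.

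[3] I. Tariq, R. Sen, G. de Veciana, and S. Shakkottai, "Online channel-state clustering and multiuser capacity learning for wireless scheduling," in *Proc. IEEE INFOCOM*, 2019, pp. 136–144.

[4] I. Tariq, R. Sen, T. Novlan, S. Akoum, M. Majmundar, G. de Veciana, and S. Shakkottai, "Auto-tuning for cellular scheduling through bandit-learning and low-dimensional clustering," *IEEE/ACM Trans. Netw.*, vol. 29, no. 5, pp. 1933–1947, 2021.

[5] J. Langford and T. Zhang, "The epoch-greedy algorithm for multi-armed bandits with side information," in *Adv. Neural Inf. Process. Syst.*, 2008, pp. 817–824.

[6] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Ann. Statist.*, vol. 34, no. 5, pp. 2326–2366, 2006.

[7] V. N. Vapnik and A. Y. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, no. 2, pp. 264–280, 1971.

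[8] D. Kifer, S. Ben-David, and J. Gehrke, "Detecting change in data streams," in *Proc. VLDB*, 2004, pp. 180–191.

[9] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[10] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
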